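\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cX}{{\mathcal X}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\title{Determinants of perturbed identity matrices\\
and a counterexample to the diamond conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $D_n(\ve)$ be the largest determinant of a real $n\times n$ matrix with
unit diagonal and off-diagonal entries in $[-\ve,\ve]$. For
$\ve\le 1/(2n)$, the gap between $D_n(\ve)$ and the Hadamard-type bound
$(1+(n-1)\ve^2)^{n/2}$ is governed by the minimum $\tau(n)$ of
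$\|SS^T-(n-1)I\|_F^2$ over skew-symmetric matrices $S$ with off-diagonal
entries $\pm1$. Given the skew-Hadamard conjecture, $\tau(n)$ is known unless
$n\equiv1\pmod4$. In that class, a conjecture of Belkouche, Boussa\"iri,
Lakhlifi and Zaidi on the maximum number of diamonds in a tournament says that
$\tau(n)\ge3(n-1)(n-2)$. We disprove this conjecture, and show
unconditionally that
\[
4-\sqrt5\;\le\;\liminf_{n\equiv1\ (\mathrm{mod}\ 4)}\frac{\tau(n)}{n^2}
\;\le\;\frac52 .
\]
Our tournaments, whose orders form a sparse infinite sequence, have
$(1/64+o(1))n^2$ more diamonds than the conjecture allows. In these orders they
also give, for every $\ve>0$, larger determinants than are obtained by adding a
vertex to a skew conference matrix or by deleting three vertices from one.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $D_n(\ve)$ be the maximum of $\det(I+E)$ over real $n\times n$ matrices $E$
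with zero diagonal and $|e_{ij}|\le\ve$. Brent, Osborn and Smith~\cite{BOS}
proved that
\begin{equation}\label{eq:BOS}
D_n(\ve)\le\beta_n(\ve):=(1+(n-1)\ve^2)^{n/2},
\end{equation}
with equality for all $\ve$ exactly when $n$ is the order of a skew-Hadamard
matrix. They computed $D_n(\ve)$ for $n\le6$, and suggested that in general the
answer depends on $n\bmod4$.

For small $\ve$ this is a question about tournaments. A \emph{tournament
matrix} is a skew-symmetric matrix $S$ with off-diagonal entries $\pm1$. Put
\[
G(S)=SS^T-(n-1)I,\qquad \tau(n)=\min_S\|G(S)\|^2,
\]
where the norm is the Frobenius norm. Theorem~\ref{thm:reduction} shows that
$\log(\beta_n/D_n)$ is asymptotic to $\tau(n)\ve^4/4$ when $\ve\le1/(2n)$.

The same quantity arises in extremal combinatorics. A \emph{diamond} is a
tournament on four vertices in which one vertex dominates, or is dominated by,
a $3$-cycle. The maximum number of diamonds was studied by Leader and
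Tan~\cite{LT}, and by Gunderson and Semeraro~\cite{GS} in connection with a
hypergraph Tur\'an problem. Belkouche, Boussa\"iri, Lakhlifi and
Zaidi~\cite[Prop.~3]{BBLZ} showed that the tournament with matrix $S$ has
exactly
\begin{equation}\label{eq:diamonds}
\frac{n^2(n-1)(n-2)}{96}-\frac{\|G(S)\|^2}{32}
\end{equation}
diamonds. In our notation, their results say that
\[
\tau(n)=0,\qquad \tau(n)=n(n-1),\qquad \tau(n)=2n(n-2)
\]
if there is a skew-Hadamard matrix of order $n$, $n+1$, $n+2$ respectively.
Subject to the skew-Hadamard conjecture, this settles every class except
$n\equiv1\pmod4$.

For $n\equiv1\pmod 4$ they proved $\tau(n)\ge n(n-1)$, and conjectured
\cite[Conj.~17]{BBLZ} that there are at most $(n+3)(n-1)(n-2)(n-3)/96$
diamonds. By~\eqref{eq:diamonds}, this is the inequality
\begin{equation}\label{eq:conj}
\tau(n)\ge3(n-1)(n-2).
\end{equation}
There is good evidence for~\eqref{eq:conj}. The value $3(n-1)(n-2)$ is obtained
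by adding a vertex to a skew conference matrix of order $n-1$, by deleting
three vertices from one of order $n+3$, and by deleting any vertex from a
tournament of order $n+1$ that meets the bound for the class $2\bmod4$. It also
agrees with the maximum $1+10\ve^2+21\ve^4$ found in~\cite{BOS} for $n=5$ and
$\ve\le1/3$.

In \S\ref{sec:upper} we consider upper bounds on determinants.
Theorem~\ref{thm:tau-lower} raises the lower bound on $\tau(n)$ to
$(4-\sqrt5)n^2-3n$ for all $n\equiv1\pmod4$.

In \S\ref{sec:lower} we prove our main result, Theorem~\ref{thm:main}. It gives
infinitely many tournaments of orders $n\equiv1\pmod4$ with
\[
\|G(S)\|^2=(5/2+o(1))\,n^2 .
\]
Thus~\eqref{eq:conj} fails in its leading term
(Corollary~\ref{cor:diamonds}). Corollary~\ref{cor:det} shows that these
tournaments have larger $\det(I+\ve S)$, for every $\ve>0$, than those obtained
from skew conference matrices by adding one vertex or deleting three. For fixed
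$\ve$ the gain over adding a vertex tends to about $6.7\%$. The case $\ve=1$
concerns $\{\pm1\}$-matrices of skew type; for related work, mostly on even
orders, see~\cite{GrS,KMPRS}.

The proof depends on a method for turning suitable integer matrices, whose
entries may be large, into $\{\pm1\}$-matrices with almost the same departure
from orthogonality. Its basic step is a matrix-valued form of Dillon's partial
spread construction~\cite{Dillon}. We also use products of amicable Hadamard
matrices~\cite{Wallis}, and the idea of replacing blocks of low rank inside an
orthogonal matrix, which is familiar from Kharaghani~\cite{Kharaghani} and
Orrick~\cite{Orrick}.

The orders that we obtain are very large and very sparse. We do not find the
smallest counterexample, and we do not determine the constant
$\liminf\tau(n)/n^2$ over $n\equiv1\pmod4$. We show that it lies between
$1.76$ and $2.5$.

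\section{Notation and definitions}\label{sec:notation}

We write $\|M\|$ for the Frobenius norm, $|v|$ for the Euclidean norm, and
$\hat v=v/|v|$. The coordinate vectors are $e_a$, the matrix units are
$E_{ab}$, and $\one$ and $J$ are the vector and matrix of ones. The orthogonal
projection onto a subspace $\cV$ is $[\cV]$, and $[v]=\hat v\hat v^T$.
Throughout,
\[
\mu=\sqrt3/2,\qquad \varphi(x)=x-\log(1+x).
\]

A \emph{sign matrix} has all entries $\pm1$. A \emph{partial Hadamard matrix}
consists of some of the columns of a Hadamard matrix. If $M$ has $c$ rows, we
put
\[
\Gamma(M)=MM^T/c-I .
\]
A matrix $D$ is \emph{admissible} if $SD^T$ is skew-symmetric for some partial
Hadamard matrix $S$ of the same shape. A \emph{skew conference matrix} is a
tournament matrix $C$ with $G(C)=0$.

A \emph{good pair} $(C,H)$ consists of a skew conference matrix $C$ and a
symmetric Hadamard matrix $H$ such that $CH=-HC$ and the first rows of $C+I$
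and $H$ are $\one^T$. There is one of order~$2$. If $q\equiv3\pmod4$ is a prime
power, Paley's matrix $C$ of order $q+1$ (see~\cite{Paley}) gives one: take
$H=R(C+I)$, where $R$ fixes $e_\infty$ and sends $e_x$ to $-e_{-x}$, so that
$RCR=-C$. Two good pairs have the good product
\begin{equation}\label{eq:product}
(C_1\otimes H_2+I\otimes C_2,\ H_1\otimes H_2),
\end{equation}
and this product is associative. We number rows and columns of a good pair
from~$0$, and write $\chi_a$ for column $a$ of~$H$. Thus $\chi_0=\one$.

\section{Upper bounds}\label{sec:upper}

Let $S$ be a tournament matrix of order $n$, and let $x_1,\dots,x_n$ be the
eigenvalues of $G(S)/(n-1)$. Their sum is zero. Since
$\det(I+\ve S)^2=\det(I+\ve^2SS^T)$, we have
\begin{equation}\label{eq:logdet}
\log\frac{\beta_n(\ve)}{\det(I+\ve S)}=\frac12\sum_i\varphi(\theta x_i),
\qquad \theta=\frac{(n-1)\ve^2}{1+(n-1)\ve^2}\,.
\end{equation}

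\begin{theorem}\label{thm:reduction}
If $0<\ve\le1/(2n)$, then $D_n(\ve)=\det(I+\ve S)$ for some tournament matrix
$S$. Uniformly in this range,
\[
\log\bigl(\beta_n(\ve)/D_n(\ve)\bigr)=\bigl(1+O(n^{-1/2})\bigr)\,\tau(n)\,\ve^4/4 .
\]
\end{theorem}

\begin{proof}
The determinant is affine in each entry, so some maximiser $A=I+E$ has all
off-diagonal entries $\pm\ve$. For $i\ne j$ the Neumann series gives
\[
|(A^{-1})_{ji}+e_{ji}|\le\sum_{k\ge2}(n-1)^{k-1}\ve^k<\ve .
\]
Hence the cofactor of $a_{ij}$ has the sign of $-e_{ji}$, and maximality forces
$e_{ij}=-e_{ji}$.

Put $\theta'=\theta/(n-1)=\ve^2(1+O(1/n))$. A random tournament shows that
$\tau(n)<n^3$, so $\theta'^2\tau(n)<1/n$. If $S$ attains $\tau(n)$, then every
$|\theta x_i|$ is below $n^{-1/2}$, and~\eqref{eq:logdet} equals
$(1+O(n^{-1/2}))\theta'^2\tau(n)/4$. No $S$ gives a smaller value, up to the
same factor, because
$\varphi(x)\ge(1-O(n^{-1/2}))\min(x^2,1/n)/2$ for $x>-1$.
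\end{proof}

The next proof starts with the congruence argument of Ehlich~\cite{Ehlich} and
Wojtas~\cite{Wojtas}.

\begin{theorem}\label{thm:tau-lower}
If $n\equiv1\pmod4$, then $\tau(n)\ge(4-\sqrt5)n^2-3n$.
\end{theorem}

\begin{proof}
Let $n>1$. The off-diagonal entries $g_{ij}$ of $G=G(S)$ are the inner products
of the rows of the sign matrix $S+I$. Let $v_i$ be the product of the entries
in row~$i$ of $S+I$. Then $v_iv_jg_{ij}\equiv1\pmod4$. Every integer
$g\equiv1\pmod4$ satisfies $g^2\ge3-2g$. Thus, if $\lambda\ge0$ is the largest
eigenvalue of $G$,
\[
\|G\|^2\ge3n(n-1)-2v^TGv\ge3n(n-1)-2n\lambda .
\]
Also, $S$ is singular and its nonzero singular values occur in pairs, so
\[
\|G\|^2\ge(n-1)^2+2\lambda^2 .
\]
Use the first inequality if $\lambda\le(\sqrt5-1)n/2$, and the second otherwise.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:main}
There are tournament matrices $S$, of orders $n\equiv1\pmod4$ tending to
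infinity, and mutually orthogonal nonzero vectors $z,y,y'$, such that
\[
\Bigl\|\frac{G(S)}{n-1}+[z]-\mu[y]-\mu[y']\Bigr\|\to0 .
\]
In particular, $\|G(S)\|^2=(1+2\mu^2+o(1))n^2=(5/2+o(1))n^2$.
\end{theorem}

The first corollary is immediate from~\eqref{eq:diamonds}.

\begin{corollary}\label{cor:diamonds}
The tournaments of Theorem~$\ref{thm:main}$ have
\[
\frac{(n+3)(n-1)(n-2)(n-3)}{96}+\Bigl(\frac1{64}+o(1)\Bigr)n^2
\]
diamonds. Hence Conjecture~$17$ of~\cite{BBLZ} is false for infinitely
many~$n$.
\end{corollary}

\begin{corollary}\label{cor:det}
Let $S$ be as in Theorem~$\ref{thm:main}$. Let $S'$ be obtained by adding a
vertex to a skew conference matrix of order $n-1$, or by deleting three
vertices from one of order $n+3$. Then, uniformly for $\ve>0$, with $\theta$ as
in~\eqref{eq:logdet},
\[
\log\frac{\det(I+\ve S)}{\det(I+\ve S')}\ge
(1+o(1))\bigl(\varphi(\theta)-\varphi(\mu\theta)\bigr)>0 .
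\]
For fixed $\ve$, the ratio is at least $(1+\mu)e^{1-\mu}/2+o(1)$, where
$(1+\mu)e^{1-\mu}/2\approx1.067$.
\end{corollary}

\begin{proof}
Both $S$ and $S'$ have one $x_i$ equal to $-1$, and these terms
of~\eqref{eq:logdet} cancel. The other terms for $S$ contribute
$\varphi(\mu\theta)+o(\theta^2)$. The matrix $S'S'^T$ has the double eigenvalue
$2n-3$ in the first case and $3$ in the second. As
$\varphi(-x)\ge\varphi(x)\ge0$ for $0\le x<1$, the other terms for $S'$
contribute at least $\varphi(\theta)-o(\theta^2)$. Finally,
$\varphi(\theta)-\varphi(\mu\theta)$ is bounded below by a positive multiple of
$\theta^2$ on $(0,1]$.
\end{proof}

The rest of the paper proves Theorem~\ref{thm:main}. In
\S\ref{subsec:round} we show how to convert integer matrices into sign
matrices. In \S\ref{subsec:three} this yields three nearly orthogonal sign
matrices $M_1,M_2,M_3$, and in \S\ref{subsec:assemble} we insert them into a
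skew conference matrix. The matrix $M_2$ produces the eigenvalues
$-1,\mu,\mu$, but it also adds two unwanted directions to the Gram matrix. The
matrix $M_3$ removes two directions elsewhere, and a chain of copies of $M_1$
makes the removals cancel the additions.

\subsection{From integer matrices to sign matrices}\label{subsec:round}

\begin{lemma}\label{lem:lattice}
Let $c\ge4$ be the order of a Hadamard matrix, and let $2\le c'\le c$. Let $Y$
be a $c\times c'$ integer matrix whose column sums are divisible by~$4$.
Suppose that either
\begin{enumerate}
\item[(a)] $c'=c$, the entries are even, and the row sums are divisible
by~$4$; or
\item[(b)] $c'<c$ and the entries are odd.
\end{enumerate}
Then $Y$ is a sum of $O(c^2(1+\max|y_{ij}|))$ partial Hadamard matrices. The
number of terms is even in case~(a) and odd in case~(b).
\end{lemma}

\begin{proof}
The $c\times c'$ partial Hadamard matrices are closed under signed permutations
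of rows and of columns. Take one of them, and form the alternating sum of the
four matrices got by applying neither, one or both of two operations.

If the operations negate a row and a column, the sum is $\pm4E_{ab}$. If they
swap the rows and the columns of a $2\times2$ submatrix with exactly three equal
entries, the sum is $\pm2(e_a-e_{a'})(e_b-e_{b'})^T$. If $c'<c$, one operation
can replace a column $s$ by an unused column $s'$, and the other can swap a row
where $s,s'$ agree with a row where they differ. The sum is then
$\pm2(e_a-e_{a'})e_b^T$. All positions and signs can be obtained.

In case~(a), $Y/2$ has even row and column sums. So it is congruent modulo $2$
to a sum of $O(c^2)$ matrices $(e_a-e_{a'})(e_b-e_{b'})^T$, and the multiples of
$4E_{ab}$ finish the decomposition. In case~(b), first subtract a partial
Hadamard matrix with column sums divisible by~$4$. Then argue in the same way,
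using the matrices $(e_a-e_{a'})e_b^T$.
\end{proof}

\begin{lemma}\label{lem:plane}
Let $Y$ be as in Lemma~$\ref{lem:lattice}$, and let $D$ be an admissible integer
matrix of the same shape. Let $K$ bound $c$ and the absolute values of all their
entries. Let $p\ge K^{O(1)}$ be a sufficiently large prime power, odd in
case~(a) and even in case~(b). Then there is a matrix $M=(M'\mid M'')$, with
$cp^2$ rows and $cp^2-(c-c')$ columns, such that
\begin{equation}\label{eq:plane}
\|\Gamma(M)-\Gamma(Y)\otimes[\one]\|\le K^{O(1)}p^{-1/2}.
\end{equation}
Here $M'$ is a $c\times c'$ array of $p^2\times p^2$ blocks. Block $(i,j)$ has
diagonal entries $y_{ij}+d_{ij}$, off-diagonal entries $\pm1$, and row and
column sums $py_{ij}+d_{ij}$. The matrix $M''$ is a sign matrix with zero column
sums, and is empty in case~(a).
\end{lemma}

\begin{proof}
Let $L$ run over the $p+1$ lines through the origin of ${\mathbb F}_p^2$. Let
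$K_L$ be the $\{0,1\}$-matrix whose $(u,v)$ entry is $1$ when $u-v\in L$. Then
$K_L=p(P_0+P_L)$, where $P_0=[\one]$ and $P_L$ projects onto the span of the
$p-1$ nontrivial characters that are trivial on~$L$. These projections are
mutually orthogonal and have sum~$I$.

Choose a partial Hadamard matrix $S$ with $SD^T$ skew-symmetric. Assign the
summands of Lemma~\ref{lem:lattice} to distinct lines, which we call
exceptional. An even number of lines remain. Assign $S$ to half of them and
$-S$ to the other half. The assigned matrices $S_L$ have sum~$Y$. Put
\[
M'=\sum_LS_L\otimes K_L+D\otimes I
=(pY+D)\otimes P_0+\sum_L(pS_L+D)\otimes P_L .
\]
Two distinct points determine one $L$, so the blocks are as stated.

In case~(b) the characters are sign vectors. Complete each $S_L$ to a Hadamard
matrix. Let $M''$ have the columns $s\otimes\psi$, where $s$ is one of the
$c-c'$ added columns and $\psi$ is a character in the range of $P_L$. In both
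cases,
\begin{multline*}
MM^T=(pY+D)(pY+D)^T\otimes P_0\\
+\sum_L\bigl(cp^2I+p(S_LD^T+DS_L^T)+DD^T\bigr)\otimes P_L .
\end{multline*}
The term $S_LD^T+DS_L^T$ vanishes except on the $K^{O(1)}$ exceptional lines.
Dividing by $cp^2$ and using $\|P_L\|^2=p-1$ gives~\eqref{eq:plane}.
\end{proof}

One application of Lemma~\ref{lem:plane} changes the large entries by an
admissible matrix. By repeating it we can remove a sum of admissible matrices.

\begin{lemma}\label{lem:round}
Let $c\ge4$ be the order of a Hadamard matrix and $2\le c'<c$. Let
$M=Z+D_1+\dots+D_r$, where $Z$ is a $c\times c'$ sign matrix and each $D_k$ is
admissible with even entries. Suppose that $M$ and all the $D_k$ have column
sums divisible by~$4$, and let $K$ bound $c$ and the entries of the $D_k$. There
is a constant $C=C(r)$ such that, for every power of four $w\ge K^C$, there is a
$cw\times(cw-c+c')$ sign matrix $\widetilde M$ with
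\[
\|\Gamma(\widetilde M)-\Gamma(M)\otimes[\one_w]\|\le1/K .
\]
Moreover, if $v$ is a unit vector and $\tilde v=(v\otimes\hat\one_w,0)$, then
$|\widetilde M\tilde v|/\sqrt{cw}\le|Mv|/\sqrt c+1/K$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:plane}(b) with $Y=M$ and $D=-D_r$. Take $p$ of size
polynomial in $K$, and large enough that both errors are at most
$1/((r+1)K)$. (The second error is controlled by the row sums of the blocks.)
The result has column sums divisible by $4$, and it is a sign matrix plus
$\sum_{k<r}(D_k\otimes I\mid0)$.

These summands are again admissible. Indeed, let $SD_k^T$ be skew-symmetric, and
let $H$ be a symmetric Hadamard matrix of order $p^2$. Then
$(S\otimes H)(D_k\otimes I)^T=SD_k^T\otimes H$ is skew-symmetric, and
$S\otimes H$ extends to a partial Hadamard matrix of the required shape.

After $r$ steps we have a sign matrix of size polynomial in~$K$. A last step,
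with $D=0$ and a suitable larger $p$, gives any sufficiently large~$w$.
\end{proof}

\begin{lemma}\label{lem:supply}
Suppose that there is a symmetric Hadamard matrix of order $c/4$, and that
$c/2\le c'\le c$. Each of the following $c\times c'$ matrices is a sum of four
admissible matrices with even entries and column sums divisible by~$4$:
\begin{enumerate}
\item[(a)] $4\Pi$, where $\Pi$ has an even number, at most $c/2$, of nonzero
entries, these are $\pm1$, and no two lie in the same row or column;
\item[(b)] $8ge_j^T$, where $g$ has entries $0,\pm1$, at most $c/2$ of them
nonzero.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $s_1,s_2$ be orthogonal sign vectors of length $4$, and let $H$ be a
symmetric Hadamard matrix of order $c/4$. The matrix
\[
\bigl((s_1\mid s_2)\otimes H\bigr)\bigl((s_2\mid-s_1)\otimes I\bigr)^T
=(s_1s_2^T-s_2s_1^T)\otimes H
\]
is skew-symmetric. Now apply signed permutations. We find that a matrix is
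admissible if it consists of $c/4$ blocks in disjoint rows and columns, each a
$4\times2$ sign matrix with orthogonal columns, and zeros elsewhere.

Call a pair of entries $\pm2$ in one row or one column a \emph{domino}. Every
domino is the difference of two such blocks. So a sum of at most $c/4$
dominoes, in disjoint rows and columns, is the difference of two admissible
matrices. Pair off the entries of $\Pi$, and use
\[
\pm E_{ab}\pm E_{a'b'}=(\pm E_{ab}+E_{ab'})+(-E_{ab'}\pm E_{a'b'}).
\]
This writes $2\Pi$ as a sum of two such families of dominoes. Doubling gives the
result.

(b) Any two orthogonal sign vectors $s_1,s_2$ of length $c$ are columns of a
Hadamard matrix. Hence $s_1e_j^T-s_2e_k^T$ is admissible for $k\ne j$. Choose
$s_1=g$ and $s_2=\pm g$ on the support of $g$. Negating these rows and
subtracting gives $2g(e_j\mp e_k)^T$. Add the two results and double.
\end{proof}

\subsection{Three nearly orthogonal matrices}\label{subsec:three}

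Let $t\ge4$, and put
\[
u=3\cdot4^t,\qquad j=4u,\qquad c=3j=36\cdot4^t .
\]
All three are orders of Hadamard matrices. Divide the $c$ column positions into
$j$ consecutive \emph{triples}. A \emph{seed} is an integer matrix $(Y\mid O)$
with $c$ rows and column sums divisible by~$4$, such that:
\begin{itemize}
\item $Y$ is $c\times c$ with even entries, and each row of $Y$ sums to zero on
each triple;
\item $O$ has $f<j$ columns, and is a sign matrix plus an integer multiple of a
matrix of the form in Lemma~\ref{lem:supply}(b).
\end{itemize}

\begin{lemma}\label{lem:seed}
For each seed there is a constant $C$ with the following property. Let
$q=3^{2k+1}$ be large and let $d=12(q+1)4^i\ge q^C$. Then there is a
$d\times(d-j+f)$ sign matrix $M$ with
\[
\|\Gamma(M)-V\,\Gamma(Y\mid O)\,V^T\|=O(q^{-1/4}).
\]
If a unit vector $v$ sums to zero on each triple and $Yv=0$, then
$|MV'v|=O(q^{-1/4}\sqrt d\,)$. The columns of $V$, and those of $V'$, are the
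normalised indicators of $c$ disjoint sets of size $dq/(c(q+1))$. The implied
constants depend only on the seed.
\end{lemma}

\begin{proof}
Put $p=3^k$. Let $D$ and $H_j$ be Hadamard matrices of orders $c$ and $j$ with
column sums divisible by~$4$. The matrix $D$ is admissible: take $S=D\Omega$,
where $\Omega$ is a skew-symmetric signed permutation matrix. Let $M'$ be given
by Lemma~\ref{lem:plane}(a), and put
\[
N=\begin{pmatrix}M'&O\otimes\one_{p^2}\\ R&J\end{pmatrix},
\qquad R=H_j\otimes\one_q^T .
\]
This has $c_1=j(q+1)$ rows and $c_1-j+f$ columns. Its entries are odd and its
column sums are divisible by~$4$. We have $RR^T=jqI$. The entries of $M'R^T$ are
$O(1)$, by the condition on triples. Hence $\Gamma(N)$ is within $O(q^{-1/4})$
of $\Gamma(Y\mid O)\otimes[\one]$, bordered by zeros. For $v$ as stated,
$N(v\otimes\one,0)=(Dv\otimes\one,0)$.

The matrix $N$ differs from a sign matrix by $E\otimes I$, where $E$ is a fixed
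matrix divisible by $4$, and by a fixed multiple of a matrix as in
Lemma~\ref{lem:supply}(b). Replace the last diagonal entry of this $I$ by zero.
This changes $O(1)$ entries of $N$ by bounded multiples of $4$, which does not
affect the estimates. Since $p^2-1$ is even, Lemma~\ref{lem:supply} now writes
the difference as a sum of $O(1)$ admissible matrices. It applies because there
is a good pair of order $c_1/4$. Finish with Lemma~\ref{lem:round}, taking
$K=c_1$.
\end{proof}

Put $\nu=3\cdot4^4$. In the next lemma, $d$ rows are divided into $4\nu$ equal
classes, labelled $(e,b)$ with $0\le e<\nu$ and $0\le b<4$. We write $I_{e,b}$
for the indicator of a class, $I_e=\sum_bI_{e,b}$, and $\cX$ for the span of all
the $I_{e,b}$.

\begin{lemma}\label{lem:three}
Let $q=3^{2k+1}\to\infty$, and let $d=12(q+1)4^i$ with $i\ge(\log q)^2$. There
are sign matrices $M_1,M_2,M_3$ with $d$ rows and the following properties.
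\begin{enumerate}
\item[(1)] $M_1$ has $d-4\nu$ columns, and
\[
\|\Gamma(M_1)+[\cX]-[I_{0,0}]+[a]\|=O(q^{-1/4}).
\]
Here $a$ is any prescribed vector that takes the values $1$ and $-1$ on half of
each class $(0,b)$, and vanishes elsewhere.
\item[(2)] $M_2$ has $d-4\nu+1$ columns, and for some orthogonal
$z,y\in\cX^\perp$,
\[
\|\Gamma(M_2)+[\cX]-[I_0]-[I_{1,0}]+[z]-\mu[y]\|=o(1).
\]
\item[(3)] $M_3$ is square, $\|\Gamma(M_3)+[a]\|=o(1)$, and
$|M_3\hat a'|=o(\sqrt d\,)$. Here $a$ and $a'$ are the indicators of any
prescribed sets of $d/\nu$ rows and $d/\nu$ columns.
\end{enumerate}
\end{lemma}

\begin{proof}
We construct three seeds. Identify their row space with
$\R^{12}\otimes\R^u$. Let $h_0=\one,h_1,\dots,h_{11}$ be the columns of a
Hadamard matrix of order $12$. Let $O_0$ consist of the $3u$ columns of
$h_a\otimes H_u$ for $a=1,2,3$, where $H_u$ comes from a good pair.

The vectors that sum to zero on every triple form a space of dimension $8u$. It
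has an orthogonal basis of integer vectors $w$ with $|w|^2=12$. To see this,
take the triples in groups of eight, and on each group use the sixteen rows of
\[
C_4\otimes H_2\otimes(1,-1,0)\qquad\text{and}\qquad
I_4\otimes H_2\otimes(1,1,-2),
\]
where $C_4$ is a skew conference matrix of order $4$ and $H_2$ is a Hadamard
matrix of order~$2$. If $v$ is an integer vector with $|v|^2=12\cdot4^r$ and
$r\le t-4$, then
\[
\sqrt c\,\hat v\hat w^T=2^{t-1-r}vw^T
\]
has entries divisible by~$8$. To \emph{pair} an orthogonal set of such vectors
$v$ with distinct basis vectors $w$ means to add up these matrices. The sum $Y$
has $YY^T/c=\sum_v[v]$.

When we apply Lemma~\ref{lem:seed}, a fraction $1/(q+1)$ of the rows lies
outside the sets that define $V$. We distribute these rows evenly. This changes
each of the projections in the statement by $O(q^{-1/2})$.

\medskip\noindent(1) Take $t=5$, so that $u=4\nu$, and label the coordinates of
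$\R^u$ by the classes. Start with the $8u$ vectors $h_a\otimes e_x$, $a\ge4$.
Replace the four with $a=4$ and $x=(0,b)$ by $h_0\otimes e_{(0,0)}$ and three
vectors $h_4\otimes s$. Here $s$ runs over the nonconstant columns of a
normalised Hadamard matrix of order $4$, placed on these four coordinates. Pair
the resulting vectors with all the $w$, and take $O=O_0$. Then
\[
\Gamma(Y\mid O)=-[h_0\otimes\R^u]+[h_0\otimes e_{(0,0)}]
-\Bigl[h_4\otimes\sum_be_{(0,b)}\Bigr].
\]
Apply Lemma~\ref{lem:seed}, and permute the rows within classes.

\medskip\noindent(3) Take $t=4$, so that $u=\nu$. Pair all but one, $v_0$, of
the vectors $h_a\otimes e_x$ ($a\ge4$) with all but one, $w_0$, of the basis
vectors. Choose $w_0$ with entries $0,\pm1$. Let $O$ consist of $O_0$ and the
nonconstant columns of $h_0\otimes H_u$. Then
$\Gamma(Y\mid O)=-[v_0]-[\one]$ and $Yw_0=0$. Each of $v_0,w_0$ has $c/\nu$
nonzero entries, all $\pm1$. Apply Lemma~\ref{lem:seed}, append a column of
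ones, and apply signed permutations to the rows and columns.

\medskip\noindent(2) Let $N=3\cdot4^r$ with $r\ge3$, and let $t$ be large in
terms of~$N$. Divide the coordinates of $\R^u$ into $4\nu$ classes of size
$4^{t-5}$, and also into $4N$ intervals of length $4^{t-1-r}$. Let
$v_1,\dots,v_{4N}$ be the products of $h_4$ with the indicators of the
intervals, so $|v_x|^2=c/(4N)$. Consider the following $8u-N+2$ orthogonal
vectors, all of which can be paired.
\begin{enumerate}
\item[(i)] The $u-4N$ vectors $h_4\otimes s$, where $s$ runs over an orthogonal
basis of the vectors with zero sum on every interval. We use the Haar basis
built from a Hadamard matrix of order $4$, whose supports have sizes that are
powers of~$4$.
\item[(ii)] $v_{N+1},\dots,v_{4N}$.
\item[(iii)] $h_0\otimes I_0$ and $h_0\otimes I_{1,0}$, where the indicators
refer to the classes in $\R^u$.
\item[(iv)] The $7u$ vectors $h_a\otimes e_x$ with $a\ge5$.
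\end{enumerate}
Reserve $N^2$ groups of eight triples. Their basis vectors span a space
$\mathcal A$ of dimension $16N^2$. Set aside $16N^2-N+2$ vectors of type~(iv).
Pair all the other listed vectors with the basis vectors outside~$\mathcal A$.

Since $N+1\equiv1\pmod6$, there is a Steiner triple system on $N+1$
points~\cite{Kirkman}. Delete one point and the blocks through it. The remaining
blocks cover each pair in $\{1,\dots,N\}$ once, except for a perfect matching.
For each block $\{x_1,x_2,x_3\}$, fill one reserved triple with the columns
\[
2(v_{x_1}-v_{x_2}),\qquad2(v_{x_2}-v_{x_3}),\qquad2(v_{x_3}-v_{x_1}).
\]
Call this matrix $\Lambda$; its other columns are zero. In the basis
$\hat v_1,\dots,\hat v_N$, the matrix $\Lambda\Lambda^T/c$ is $1/N$ times the
Laplacian of a complete graph minus a perfect matching. Thus it has rank $N-1$,
and its nonzero eigenvalues are $1$ and $1-2/N$.

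The kernel of $\Lambda$ in $\mathcal A$ has dimension $16N^2-N+1$. Let $Z$ be
$\sqrt c$ times a partial isometry from this kernel onto the span of all but
one, $g$, of the vectors set aside. Let $Y_0$ be the sum of $\Lambda$, $Z$ and
the paired terms. Put
\[
\alpha=\sum_{x\le N}v_x,\qquad\alpha'=\sum_{x>N}v_x,\qquad
\xi=\alpha+\alpha'=h_4\otimes\one .
\]
Up to an error $O(N^{-1/2})$, the matrix $Y_0Y_0^T/c$ is the projection onto
$\bigoplus_{a\ge4}h_a\otimes\R^u$, with the directions $\alpha$ and $g$ removed
and the two directions~(iii) added.

Let $\bar w=Y_0^T\hat\alpha'/\sqrt c$. This is a unit vector spanned by the $3N$
basis vectors paired with~(ii), and $Y_0\bar w=\sqrt c\,\hat\alpha'$. Put
\[
\gamma=\sqrt{c\mu/2}\;\hat g,\qquad Y=Y_0+\gamma\bar w^T .
\]
Let $O$ consist of $O_0$, the column $\xi-\gamma$, and $u-4\nu$ columns
$h_0\otimes s$. Here the $s$ are orthogonal sign vectors with zero sum on each
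class, taken from a tensor product of Hadamard matrices. Thus $j-f=4\nu-1$.

Since $\hat\alpha'\cdot\hat\xi=\mu$, the two vectors $Y\bar w/\sqrt c$ and
$(\xi-\gamma)/\sqrt c$ have squared length $1+\mu/2$ and inner product $\mu/2$.
On the three-dimensional span of $\alpha,\alpha',g$, they therefore contribute
the eigenvalues $0$, $1$ and $1+\mu$ to $(YY^T+OO^T)/c$. Let $z$ and $y$ be
eigenvectors for $0$ and $1+\mu$. Up to $O(N^{-1/2})$,
\[
\Gamma(Y\mid O)=-[h_0\otimes\R^u]+[h_0\otimes I_0]+[h_0\otimes I_{1,0}]
-[z]+\mu[y].
\]

It remains to make the entries integral. The matrix $Z+\gamma\bar w^T$ is a
combination of $O_N(1)$ matrices $vw^T$ with $v$ of type~(iv). Round their
coefficients to multiples of $8$, and do the same to the coefficient of $g$ in
the column $\xi-\gamma$. This gives a seed, and changes $\Gamma$ by
$O_N(c^{-1/2})$. So there are seeds with arbitrarily small error. For each of
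them, $d\ge q^C$ once $q$ is large. Apply Lemma~\ref{lem:seed}, letting the
error of the seed tend to zero sufficiently slowly as $q\to\infty$.
\end{proof}

\subsection{Construction of the tournaments}\label{subsec:assemble}

\begin{proof}[Proof of Theorem~$\ref{thm:main}$]
Let $q=3^{2k+1}\to\infty$, $i=\lceil(\log q)^2\rceil$ and $m=5i$. Vertices have
six coordinates $(s,e,r,l,\delta,b)$, which take respectively
\[
\sigma=4^{2i},\qquad\nu,\qquad(q+1)4^{i-3},\qquad\ell,\qquad4^m,\qquad4
\]
values. Here $\ell$ is the least power of $4$ with $\ell\ge m+2$, and
$\delta=(\delta_1,\dots,\delta_m)$ with $0\le\delta_a<4$. Choose a good pair for
each of $s,e,r,l,\delta_1,\dots,\delta_m,b$. Let $S_0$ be the skew conference
matrix obtained from~\eqref{eq:product}, with the factors in this order. Let
$(C,H)$, of order $h$, be the product over all coordinates except~$s$. Then
\[
S_0=C_\sigma\otimes H+I\otimes C,\qquad\text{of order }n_0=\sigma h\equiv0\pmod4 .
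\]
We shall modify $S_0$ twice and add one vertex $\infty$, so $n=n_0+1$. We write
$X\approx X'$ if $\|X-X'\|\to0$.

\medskip\noindent\textbf{Step 1: modifying $H$.}
Vectors in $\R^h$ are written as products of five factors, for $e,r,l,\delta,b$.
Put $\pi_l=\chi_1^{\otimes l}\otimes e_0^{\otimes(m-l)}$ for $0\le l\le m$. For
$1\le l\le m$ define
\begin{align*}
\cS_l&=\R^\nu\otimes\R^{(q+1)4^{i-3}}\otimes\chi_l\otimes
 \bigl(\chi_1^{\otimes(l-1)}\otimes\R^4\otimes e_0^{\otimes(m-l)}\bigr)
 \otimes\chi_1,\\
a_l&=e_0\otimes\chi_0\otimes\chi_l\otimes\pi_{l-1}\otimes\chi_1,\\
b_l&=e_0\otimes\chi_1\otimes\chi_l\otimes\pi_l\otimes\chi_1 .
\end{align*}
Define also
\begin{align*}
\cS_{m+1}&=\R^\nu\otimes\R^{(q+1)4^{i-3}}\otimes\chi_{m+1}\otimes\pi_m\otimes\R^4,\\
a_{m+1}&=e_0\otimes\chi_0\otimes\chi_{m+1}\otimes\pi_m\otimes\chi_0,&
b_0&=e_0\otimes\chi_0\otimes\chi_0\otimes\pi_0\otimes\chi_0,\\
a'&=e_1\otimes\chi_0\otimes\chi_{m+1}\otimes\pi_m\otimes e_0,&
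b'&=e_1\otimes\chi_0\otimes\chi_0\otimes\one\otimes e_0 .
\end{align*}
Each $\cS_l$ has dimension $d=12(q+1)4^{i+1}$. We identify it with $\R^d$ by its
three free coordinates. The classes of Lemma~\ref{lem:three} are given by
$(e,\delta_l)$ if $l\le m$, and by $(e,b)$ if $l=m+1$. Thus $\cX$ corresponds to
the vectors whose second factor is $\chi_0$. Let $\cW_l$ be its orthogonal
complement in $\cS_l$.

In a single factor, multiplying the Hadamard matrix on the left by $[\chi_a]$
retains only column~$a$. Multiplying by $[\chi_0^\perp]$ deletes column~$0$, and
multiplying by $[e_a]$ retains only row~$a$. Hence each of the \emph{pieces}
\[
[\cW_l]H,\qquad[a_l]H\qquad(1\le l\le m+1),\qquad[a']H
\]
agrees with $H$ on a rectangle of entries and vanishes outside it. We call $l$
the \emph{level} of a piece, and give $[a']H$ level $m+1$.

The rectangles are disjoint. Indeed, the columns of a piece have third
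coordinate equal to its level. They have $r\ne0$ for $\cW_l$, and $r=0$ for the
other pieces. The pieces for $a_{m+1}$ and $a'$ occupy different rows. The sum
of the pieces is $A_0=[\cR]H$, where $\cR$ is the orthogonal direct sum of the
$\cW_l$ and the lines through the $a_l$ and $a'$. Put
$\rho=\dim\cR\le(m+1)d$.

The piece $[\cW_l]H$ arises from a $d\times(d-4\nu)$ sign matrix by repeating
each row $h_1$ times, with fixed signs, and each column $h_2$ times. Here
$h_1h_2d=h$, and $h_2=1$ when $l=m+1$. Make the following replacements.
\begin{itemize}
\item For $l\le m$, replace this sign matrix by $M_1$, with $a=b_l$. Note that
$I_{0,0}$ corresponds to $a_l$.
\item For $l=m+1$, replace it by $M_2$, and label the extra column $\infty$.
Now $I_0$ and $I_{1,0}$ correspond to $a_{m+1}$ and $a'$.
\item In each piece of rank one, negate rows so that $a_l$ becomes $b_{l-1}$ and
$a'$ becomes $b'$. This is possible because the supports agree.
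\end{itemize}
Let $A_1$ be the sum of the new pieces. Then $H-A_0+A_1$ is an $h\times(h+1)$
sign matrix.

The rows of the new pieces lie in the mutually orthogonal spaces $H\cW_l$,
$\R Ha_l$ and $\R Ha'$, with $e_\infty$ adjoined to $H\cW_{m+1}$. So their Gram
matrices add. For $l\le m$, level $l$ contributes
\[
[\cW_l]+[a_l]-[b_l]+[b_{l-1}]
\]
to $A_1A_1^T/h$, with error $O(q^{-1/4})$. Level $m+1$ contributes, with error
$o(1)$,
\[
[\cW_{m+1}]+[a_{m+1}]+[a']-[z]+\mu[y]+[b_m]+[b'],
\]
where $z,y\in\cW_{m+1}$. The sum telescopes, and $mq^{-1/4}\to0$. Thus
\begin{equation}\label{eq:A1}
A_1A_1^T/h\approx[\cR]+[b_0]+[b']-[z]+\mu[y].
\end{equation}
The vectors $b_0$ and $b'$ are orthogonal to $\cR$ and to each other.

\medskip\noindent\textbf{Step 2: modifying $S_0$.}
In both modifications below we change the transposed entries too, so that the
matrix stays skew-symmetric.

For each $s\ne0$, block $(s,0)$ of $S_0$ is $-H$. Replace it by
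$-(H-A_0+A_1)$. Join $\infty$ to the vertices with $s=0$ arbitrarily.

Next, let $(C_W,H_W)$ be the product of the pairs for $s,e,r,l$. Its order $W$
has the form $12(q+1)4^{i'}$ with $i'\ge i$. Consider the rows with $\delta=0$
and the columns with $\delta\ne0$ and $b=0$. By~\eqref{eq:product}, this
submatrix of $S_0$ is the Hadamard matrix $C_W+I$, with each entry repeated in a
$4\times(4^m-1)$ block. Replace $C_W+I$ by a matrix $M_3$ of order $W$, whose
prescribed rows are those with $e=0$ and whose prescribed columns are those with
$e=1$.

Where the two modifications overlap, use the second. We call the resulting
tournament matrix~$S$. Since $d=4^{i+o(i)}$ and $W=4^{3i+o(i)}$, we have
\begin{equation}\label{eq:small}
\rho/\sigma\to0,\qquad W4^{-m}\to0,\qquad d4^{-m}\to0 .
\end{equation}

The overlap is small. A column with $b=0$ belongs only to pieces of level $m+1$.
There are at most $d$ such columns, and $n_04^{-m}$ rows with $\delta=0$. A
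column with $\delta=0$ belongs only to pieces of level $1$. Again there are at
most $d$ such columns, and these pieces occupy at most $n_04^{1-m}$ rows. So the
overlap has $o(n_0)$ entries. The arbitrary entries at $\infty$ number
$2h=o(n_0)$.

\medskip\noindent\textbf{Step 3: the Gram matrix.}
We regard all matrices as acting on $\R^n$. Put $\hat S=S_0/\sqrt{n_0}$ and
$E=[e_\infty]$. Let $\omega\in\R^\sigma$ be the unit vector proportional to
$\one-e_0$. Put
\[
A=-\omega e_0^T\otimes A_0/\sqrt h,\qquad
A'=-\omega e_0^T\otimes A_1/\sqrt h,
\]
where $A'$ includes the column $\infty$. Let $B$ and $B'$ be the old and new
submatrices in the second modification, divided by $\sqrt{4(4^m-1)W}$ and
extended by zeros. Put $\Theta=A+B$ and $\Theta'=A'+B'$. By
\eqref{eq:small} and the counts in Step~2,
\begin{equation}\label{eq:S}
S/\sqrt{n_0}\approx R+\Theta'-\Theta'^T,\qquad\text{where }R=\hat S-\Theta+\Theta^T .
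\end{equation}
All these matrices have bounded spectral norm, so relations $\approx$ may be
multiplied.

The matrices $A$ and $B$ are partial isometries. Write $P_A=A^TA$, $Q_A=AA^T$,
and similarly for~$B$. Let $\cV\subset\R^h$ consist of the vectors whose last
two factors are $\pi_0\otimes\chi_0$, the first three being free. Then $H\cV$ is
defined in the same way by $\one\otimes e_0$, and
\[
P_A=[e_0\otimes H\cR],\quad Q_A=[\omega\otimes\cR],\quad
P_B\approx[\R^\sigma\otimes H\cV],\quad Q_B=[\R^\sigma\otimes\cV].
\]
Clearly $P_AQ_A=P_BQ_B=0$.

Every $\cS_l$ with $l\le m$ is orthogonal to $\cV$, by the last factor. Every
$\cS_l$ with $l\ge2$ is orthogonal to $H\cV$, by the factor $\delta_1$. In the
two remaining cases, the $\delta$-factors bound all cosines by $2^{1-m}$. Hence
\[
\|[\cR][\cV]\|^2+\|[\cR][H\cV]\|^2=O(d4^{-m}).
\]
As $H^2=hI$, the product of any two of the four projections is $\approx0$. Put
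$P=P_A+P_B$ and $Q=Q_A+Q_B$.

On the rows with $s\ne0$, the matrix $\hat SP_A$ equals $\sqrt{1-1/\sigma}\,A$.
Its total squared norm is at most $\rho$, so the other rows have squared norm at
most $\rho/\sigma$. Hence $\hat SP_A\approx A$. In the same way,
$\hat SP_B\approx B$, the squared error being $O(W4^{-m})$. So
$\Theta\approx\hat SP$ and $Q\approx\Theta\Theta^T$. Since $\hat S$ is
skew-symmetric and $\hat S^2\approx-(I-E)$, this gives
$\hat SQ\approx-\Theta^T$. Therefore
\begin{equation}\label{eq:R}
R\approx\hat S(I-P-Q),\qquad RR^T=R^TR\approx I-E-P-Q .
\end{equation}

Let $K=[\omega\otimes b_0]$, $K'=[\omega\otimes b']$ and $\Pi=Q_A+K+K'$. From
now on write $z,y$ for $\omega\otimes z$, $\omega\otimes y$. We have
$K\approx Q_BK$ and $K'\approx P_BK'$. By~\eqref{eq:A1} and
Lemma~\ref{lem:three}(3),
\begin{equation}\label{eq:left}
A'A'^T\approx\Pi-[z]+\mu[y],\qquad B'B'^T\approx Q_B-K,\qquad B'K'\approx0 .
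\end{equation}

Now $A'=A'(P_A+E)$, and both $P_A+E$ and $\Pi-[z]+\mu[y]$ have rank $\rho+1$.
Also $B'=Q_BB'P_B$. We use the Hoffman--Wielandt inequality~\cite{HW}: the
Euclidean distance between the ordered spectra of two symmetric matrices is at
most the norm of their difference. Together with~\eqref{eq:left}, it gives
\begin{equation}\label{eq:right}
A'^TA'\approx P_A+E+\mu[y'],\qquad B'^TB'\approx P_B-K',
\end{equation}
for some $y'$ in the range of $P_A+E$. (The eigenvector missing from $B'^TB'$ is
identified by $B'K'\approx0$.) In particular, $A'^TA'$ has a bounded inverse on
that range. Since $(I-\Pi)A'A'^T\approx0$, it follows that $A'\approx\Pi A'$.

We can now dispose of the cross terms. By considering supports,
$A'A'=B'B'=0$. The products $A'B'$ and $A'B'^T$ are $\approx0$, because
$(P_A+E)Q_B\approx0\approx(P_A+E)P_B$. Next, $B'\Pi\approx0$, using
$P_BQ_A\approx0$, $P_BK\approx0$ and $B'K'\approx0$. Also $B'^T\Pi\approx0$,
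using $Q_BQ_A\approx0$, $Q_BK'\approx0$ and $B'^TK\approx0$. Hence $B'A'$ and
$B'^TA'$ are $\approx0$. Finally, $(I-P-Q)\Pi\approx0$ and $\hat SE=0$, so
\eqref{eq:R} gives $R\Theta'\approx0\approx R\Theta'^T$.

Thus \eqref{eq:S}--\eqref{eq:right} yield
\begin{align*}
SS^T/n_0&\approx RR^T+A'A'^T+B'B'^T+A'^TA'+B'^TB'\\
&\approx I-[z]+\mu[y]+\mu[y'] .
\end{align*}
The vectors $z$ and $y$ are orthogonal and supported on the vertices with
$s\ne0$, where $y'$ vanishes. Since $n_0=n-1$, this proves the theorem.
\end{proof}

\begin{remark}
{\rm
The orders in Theorem~\ref{thm:main} have the form $3(q+1)4^r+1$, where $q$ is
an odd power of $3$ and $r$ is of order $(\log q)^2$. Theorems
\ref{thm:reduction}--\ref{thm:main} show that, in these orders and for
$0<\ve\le1/(2n)$,
\[
\frac{4-\sqrt5}{4}-o(1)\;\le\;
\frac{1}{n^2\ve^4}\log\frac{\beta_n(\ve)}{D_n(\ve)}\;\le\;\frac58+o(1),
\]
whereas~\eqref{eq:conj} would have made this quantity at least $3/4-o(1)$. We do
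not expect either of our constants to be best possible.
}
\end{remark}

\end{document}
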